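# Inadmissibility of the Likelihood Ratio Test for the Number of Factors in Short Panels

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask whether the likelihood ratio (LR) test for the number of latent factors in a short panel can be uniformly improved against one omitted weak factor. We give a necessary and sufficient condition for the asymptotic admissibility of any positive definite quadratic test. With ARCH errors and $1\le k\le T/2-2$ factors, the LR test fails it for almost every factor path. A feasible test of the same size then has strictly higher local power against every detectable weak factor. Under other error laws, the power gain can approach one minus the size. The residual-based Wald test is admissible under every error law.

**Keywords:** Latent factor analysis, admissibility, weak factor, tetrad, large $n$ and fixed $T$ asymptotics.

## 1 Introduction

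The LR test is the standard way to check whether $k$ latent factors account for a covariance matrix (Anderson (2003) Chapter 14). Fortin, Gagliardini and Scaillet (FGS, 2023) extend it to panels with many units, a fixed number $T$ of dates, and non-Gaussian, heterogeneous, cross-sectionally dependent errors. They obtain its local power against one omitted weak factor, and give conditions under which it is Asymptotically Uniformly Most Powerful Invariant (AUMPI).

Their invariance requirement leaves only tests that are asymptotically functions of the LR statistic. That statistic measures the size of a residual matrix and ignores its shape, whereas a single omitted factor produces residuals of a special shape. Can a test based on the same residuals do better against *every* weak factor? To our knowledge, this question has not been asked.

A first strand of the literature suggests that it cannot. In a Gaussian shift problem, convex acceptance regions are admissible against unrestricted alternatives (Birnbaum (1955), Stein (1956)). Squared-norm covariance tests are locally optimal for Gaussian data (John (1971); see Hansen, Ploberger and Tong (2026) for high dimensions). A second strand treats restricted alternatives. Eaton (1970) and Marden (1982) study one-sided problems, while Andrews (1996) and Qian (2026) give admissible tests directed at cones. Our cone is not one-sided, since its convex hull is the whole space. The closest work is Brown and Marden (1989, 1992), who describe limits of Bayes tests and characterize local admissibility for a simple null hypothesis. The sufficiency half of our criterion is a local admissibility argument of their type. For necessity, we construct a better test directly.

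This paper makes four contributions.

(i) We characterize the admissible quadratic tests. The LR test is admissible if, and only if, the square of the residual variance operator is a mixture of outer products of weak-factor shifts.

(ii) We show that the Wald test of Browne (1984) is always admissible. If $T\ge 2k+4$, it belongs to a two-parameter family that contains every always-admissible analytic reweighting of the LR statistic. The LR test itself is then inadmissible for almost every fourth-moment structure of the errors.

(iii) We construct a feasible test that dominates the LR test under the ARCH errors used by FGS.

(iv) We show that a uniform improvement can raise power from nearly the size to nearly one.

Section 2 presents the model and Section 3 the assumptions. Section 4 contains (i) and (ii), Section 5 contains (iii), and Section 6 contains (iv). Section 7 concludes. Proofs are in Appendix A.

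## 2 Latent factor model and weak-factor alternatives

The model is
$$y_i=\mu+F\beta_i+\varepsilon_i,\qquad i=1,\dots,n,$$
where $F$ is $T\times k$ and the limit average error variance $V_\varepsilon$ is diagonal. Let $\Phi=V_\varepsilon^{-1/2}F$, let $P$ be the orthogonal projection on the kernel of $\Phi'$, and let $m=T-k$. The number of degrees of freedom is $d=m(m+1)/2-T$. We denote the unit vectors of $\mathbb R^T$ by $e_t$ and the entrywise product by $\odot$.

We equip symmetric $T\times T$ matrices with the scalar product $\langle S_1,S_2\rangle=Tr(S_1S_2)$ and its norm $|\cdot|$. The residual space is
$$\mathcal H=\{S=S' : S\Phi=0,\ diag(S)=0\},$$
and $\Pi$ is the orthogonal projection on it. An operator is a self-adjoint linear map on $\mathcal H$, and $\|\cdot\|$ is the operator norm. We write $I$ for the identity and $S\otimes S$ for the operator $X\mapsto\langle S,X\rangle S$.

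Let $\hat V_y$ be the sample covariance matrix, and let $\hat F,\hat V_\varepsilon$ be the Gaussian pseudo maximum likelihood estimators. Define
$$\hat W=\sqrt n\,\hat V_\varepsilon^{-1/2}(\hat V_y-\hat F\hat F'-\hat V_\varepsilon)\hat V_\varepsilon^{-1/2}.$$
This matrix lies in the residual space of $\hat\Phi=\hat V_\varepsilon^{-1/2}\hat F$, and $LR(k)=\frac12|\hat W|^2+o_p(1)$ (FGS, Lemma 1 and proof of Proposition 1).

The local alternative of FGS adds one factor with path $n^{-1/4}V_\varepsilon^{1/2}x$, where $\Phi'x=0$. It shifts $\hat W$ by $\delta(x)=\Pi(xx')$, so that
$$\langle S,\delta(x)\rangle=x'Sx,\qquad S\in\mathcal H. \tag{1}$$
Since $\delta(x)=\delta(Px)$, we may let $x$ range over $\mathbb R^T$. A weak factor is *detectable* if $\delta(x)\ne0$.

We write $\mathcal C=\{\delta(x):x\in\mathbb R^T\}$ for the cone of shifts. The *moment cone* $\mathcal M$ is the closed convex cone generated by the operators $\delta\otimes\delta$, $\delta\in\mathcal C$. Its linear span is $\mathcal V$, and its interior in $\mathcal V$ is $\mathcal M^\circ$.

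## 3 Regularity assumptions

As in FGS, the error matrix is $V_\varepsilon^{1/2}[w_1:\cdots:w_n]\Sigma^{1/2}$. The $w_i$ are independent with zero mean and identity variance, and $\Sigma=(\sigma_{ij})$ is block diagonal. Let $\kappa=\lim n^{-1}\sum_{i\ne j}\sigma_{ij}^2$.

**Assumption 1.** Matrix $\Phi$ has rank $k$, matrix $P\odot P$ is non-singular, and $d\ge1$.

**Assumption 2.** Under the null hypothesis ($x=0$) and each local alternative, $(\hat W,\hat\Phi,\hat\Omega)\Rightarrow(W,\Phi,\Omega)$, up to the signs of the columns of $\hat\Phi$. Here $W\sim N(\delta(x),\Omega)$ in $\mathcal H$, the estimator $\hat\Omega$ acts on the residual space of $\hat\Phi$, and
$$\Omega=\lim_{n\to\infty}\frac1n\sum_{i=1}^n\sigma_{ii}^2\,E[\delta(w_i)\otimes\delta(w_i)]+2\kappa I \tag{2}$$
is positive definite.

Assumption 1 is the local identification condition of FGS. Matrix $P\odot P$ is the Gram matrix of the $T$ constraints $S_{tt}=0$ on $\{S:S\Phi=0\}$. It is therefore non-singular exactly when $\dim\mathcal H=d$. In that case,
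$$\Pi S=P(S-D)P,\quad\text{where $D$ is diagonal and }(P\odot P)\,diag(D)=diag(PSP). \tag{3}$$

FGS derive the limit of $\hat W$ from primitive conditions in the proofs of their Propositions 1 and 3. Formula (2) is their Lemma 2 restricted to $\mathcal H$. They prove consistency of a block estimator $\hat\Omega$ under the null hypothesis. We also assume it under local alternatives, and use it only for feasibility.

We compare tests that are functions of $(\hat W,\hat\Phi,\hat\Omega)$, in the spirit of Müller (2011). If such a function is almost surely continuous at the limit, its asymptotic local power is its power in the Gaussian problem
$$W\sim N(\delta,\Omega),\qquad H_0:\delta=0\quad\text{vs.}\quad H_1:\delta\in\mathcal C\setminus\{0\}. \tag{4}$$
A possibly randomized test $\psi$ *dominates* $\phi$ if $E_0\psi\le E_0\phi$ and $E_\delta\psi\ge E_\delta\phi$ on $H_1$, with some inequality strict. A test is *admissible* if no test dominates it in (4). The size $\alpha\in(0,1)$ is arbitrary and fixed.

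## 4 Admissibility of quadratic tests

### 4.1 An exact criterion

For a positive definite operator $A$, let $\phi_A$ be the size-$\alpha$ test that rejects for large $\langle W,AW\rangle$. The LR test is $\phi_I$, and the Wald test is $\phi_{\Omega^{-1}}$.

**Proposition 1.** *Under Assumptions 1–2, $\phi_A$ is admissible if, and only if, $\Omega A\Omega\in\mathcal M$. Otherwise, a non-randomized test of size $\alpha$ has strictly higher power against every detectable weak factor.*

The criterion does not depend on $\alpha$. For the LR test it reads $\Omega^2\in\mathcal M$.

We now describe the better test for $A=I$. Let $\mathcal A=\{|W|\le\rho\}$ be the LR acceptance region. The inputs are an operator $B$ with $Tr(B)=0$ and $\|B\|\le1$, and a number $b\in(0,1]$. They are chosen so that $\Omega^{-1}\mathcal C$ lies in
$$\Theta_b=\{\theta:\langle\theta,B\theta\rangle\ge b|\theta|^2\}.$$
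Let $p(s,u)$ be the null density of $(|W|,W/|W|)$ with respect to $ds\,du$, where $du$ is the uniform probability on the unit sphere. Set
$$\nu_j=\prod_{i=0}^{j-1}\frac{2i+1}{2i+d},\qquad \eta=1-\frac{b^2}{32},\qquad \ell=1+\min\Big\{\frac{b^2}{32},\ \frac{b}{\sum_{j\ge1}(2j+d)\eta^j/\nu_j}\Big\}.$$
The series converges because $1/\nu_j$ grows polynomially. Let $r_\pm=\rho\,\ell^{\pm1/4}$ and $\epsilon=(\rho-r_-)\min\{p(s,u):r_-\le s\le r_+,\ |u|=1\}$. Define $r(u)\in[r_-,r_+]$ by
$$\int_{r(u)}^{\rho}p(s,u)\,ds=\epsilon\,\langle u,Bu\rangle. \tag{5}$$
The new acceptance region is $\mathcal A^*=\{su:|u|=1,\ 0\le s\le r(u)\}$. Its critical value depends on the direction of the residual matrix.

### 4.2 Weights that are admissible under every error law

Consider $A=f(\Omega)$, where $f$ is a positive real-analytic function on $(0,\infty)$. This reweights the chi-square components of the LR statistic. The outcome depends on the following condition.

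**Condition Q.** Some non-zero quadratic form on $\mathcal H$ vanishes on $\mathcal C$.

Every $\Omega$ in (2) lies in $\mathcal M$, and every element of $\mathcal M^\circ$ arises from errors that are i.i.d. across units (Lemma 1). "Almost every $\Omega$" refers to Lebesgue measure on $\mathcal M^\circ$.

**Proposition 2.** *Let Assumptions 1–2 hold.*

*(a) If $f(\lambda)=c_0\lambda^{-2}+c_1\lambda^{-1}$ with $c_0,c_1\ge0$, then $\phi_{f(\Omega)}$ is admissible under every error law.*

*(b) Under Condition Q, for any other $f$, the test $\phi_{f(\Omega)}$ is inadmissible for almost every $\Omega$.*

*(c) If Condition Q fails, then for any $f$, the test $\phi_{f(\Omega)}$ is admissible for all $\Omega$ in a neighbourhood of $\{\lambda I:\lambda>0\}$.*

*(d) Condition Q holds for every $\Phi$ if $T\ge2k+4$. It holds for almost every $\Phi$ if $d\ge2$ and*
$$\binom{d+1}{2}>\binom{m+3}{4}-mT. \tag{6}$$

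Part (a) has a simple explanation. By (2), $\Omega$ is the second moment of the shift produced by a weak factor drawn like an idiosyncratic error. The Wald test is locally best against that mixture of alternatives.

Part (b) covers the LR test, and also ridge weights $f(\lambda)=1/(\lambda+c)$ with $c>0$. With Gaussian errors, $\Omega$ is a multiple of $I\in\mathcal M$, so the LR test is admissible. Under Condition Q, arbitrarily small changes in the fourth moments destroy this property.

FGS use $T=20$ and find about seven factors on average. For that $T$, part (d) covers all $k\le11$. At $k=11$, inequality (6) reads $325>315$.

## 5 A feasible improvement of the LR test

### 5.1 The tetrad correction

Let $T\ge2k+4$. Fix disjoint sets of dates $\mathcal T_1,\mathcal T_2$, each of size $k+2$. Let $\Phi_1,\Phi_2$ collect the corresponding rows of $\Phi$, and let $S_{12}$ be the corresponding off-diagonal block of $S$. Define
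$$q(S)=\det\begin{pmatrix}S_{12}&\Phi_1\\ \Phi_2'&0\end{pmatrix}=\langle S,QS\rangle,\qquad \tau=Tr(Q\Omega^2). \tag{7}$$
By Lemma 3, $q$ is a quadratic form on $\mathcal H$ that vanishes on $\mathcal C$. For $k=0$ it is Spearman's tetrad; see Drton, Sturmfels and Sullivant (2007) for off-diagonal minors in factor analysis. Since $Tr(QN)=0$ for all $N\in\mathcal M$, a non-zero $\tau$ implies $\Omega^2\notin\mathcal M$.

Put
$$B_1=\frac{\tau^2}{d}I-\tau\,\Omega Q\Omega,\qquad B=\frac{B_1}{1+\|B_1\|},\qquad b=\frac{\tau^2}{d(1+\|B_1\|)}. \tag{8}$$
Define $r$ by (5) if $\tau\ne0$, and by $r\equiv\rho$ otherwise. Let $\hat r$ be the same function computed from $(\hat\Phi,\hat\Omega)$. The *corrected test* rejects when $|\hat W|>\hat r(\hat W/|\hat W|)$. On the event where this rule is undefined, whose probability vanishes, we use the LR test.

**Proposition 3.** *Let Assumptions 1–2 hold with $T\ge2k+4$. The null rejection probability of the corrected test tends to $\alpha$. Its asymptotic local power equals that of the LR test if $\tau=0$, and is strictly higher against every detectable weak factor if $\tau\ne0$. If $\Phi_1$ and $\Phi_2$ have rank $k$, then $\tau\ne0$ for almost every $\Omega$.*

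FGS motivate invariance by the arbitrary choice of bases for the residual space. The corrected test involves no such choice. It falls outside their class because it uses the direction of $\hat W$ relative to $\hat\Phi$ and $\hat\Omega$. Proposition 3 therefore does not contradict their AUMPI result.

### 5.2 ARCH errors

For the stationary martingale difference errors in Appendix B.5.3 of FGS, the off-diagonal sample moments of the standardized errors are asymptotically uncorrelated. Their variances $\omega_{ts}=\omega(|t-s|)>0$ depend only on the lag. Hence
$$\Omega S=2\,\Pi(\omega\odot S),\qquad S\in\mathcal H. \tag{9}$$
This family is low-dimensional, so a statement about almost every $\Omega$ does not cover it.

**Proposition 4.** *Let $k\ge1$, $T\ge2k+4$, $\{1,5\}\subset\mathcal T_1$ and $\{2,3,4\}\subset\mathcal T_2$. Let (9) hold with*
$$|\omega(1)-\omega(2)|\ne|\omega(2)-\omega(3)|. \tag{10}$$
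*For every $\Phi$ outside a proper algebraic subset of $\mathbb R^{T\times k}$, Assumption 1 holds and $\tau\ne0$. Under Assumption 2, the LR test is then inadmissible and the corrected test dominates it.*

The conclusion depends only on the range of $\Phi$, so the normalization of the factors is irrelevant.

For ARCH(1) errors with Gaussian innovations and coefficients $0\le\alpha_i<3^{-1/2}$, FGS show that $\omega(h)$ is a constant plus
$$\psi(h)=\lim\frac1n\sum_{i=1}^n\frac{2\sigma_{ii}^2\alpha_i^h}{1-3\alpha_i^2}.$$
We have $\psi(2)\ge\psi(3)$ and $\psi(1)-2\psi(2)+\psi(3)\ge(1-3^{-1/2})^2\psi(1)$. Thus (10) holds as soon as $\psi(1)>0$, that is, whenever ARCH effects survive cross-sectional averaging. With $T=20$, Proposition 4 covers $k=1,\dots,8$.

The restriction $k\ge1$ is necessary. For $k=0$, (9) gives
$$\Omega^2=\sum_{t<s}2\omega_{ts}^2\,\delta(e_t+e_s)\otimes\delta(e_t+e_s)\in\mathcal M.$$
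Inadmissibility here comes from the interaction of volatility clustering with the projection that removes the estimated factors.

## 6 Magnitude of the power loss

Inadmissibility can be numerically minor (see Marden (1983) for other LR tests). The next result shows that it need not be. It also covers values of $k$ for which Condition Q fails. Let $\mathcal K=\bar{\mathcal C}\cup(-\bar{\mathcal C})$, where the bar denotes closure.

**Proposition 5.** *Let Assumption 1 hold.*

*(a) The LR test is admissible under every error law if, and only if, $\mathcal K=\mathcal H$.*

*(b) Let $d>T-k$ and $\iota>0$. There is an error law, i.i.d. across units and with finite moments of all orders, under which some size-$\alpha$ test in (4) has both of the following properties:*

- *it is strictly more powerful than the LR test against every detectable weak factor;*
- *its power exceeds $1-\iota$ against some weak factor for which the LR power is below $\alpha+\iota$.*

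A test that dominates the LR test gains at most $1-\alpha$, because the LR test is unbiased. Part (b) shows that this bound is sharp.

For $T=20$, part (b) applies to every $k\le13$. The only other testable value is $k=14$, for which $d=1$ and the LR test is always admissible.

## 7 Concluding remarks

Against one omitted weak factor, admissibility of a quadratic test reduces to membership in a convex cone of fourth moments. The Wald test always meets this condition. The LR test meets it under Gaussian errors, but typically fails it under ARCH errors.

The results have four limits.

1. They are asymptotic and pointwise in the data generating process.
2. The constants in (5) are conservative and move the LR critical value by less than 2%. We have not quantified the best attainable gain under ARCH errors. Proposition 5 (b) uses an ill-conditioned $\Omega$.
3. We claim neither that the corrected test is admissible nor that the Wald test dominates the LR test.
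4. The restriction to one weak factor matters. Any $S\in\mathcal H$ equals $\Pi(S+\lambda P)$, where $-\lambda$ is its smallest eigenvalue. Hence $T-k-1$ weak factors generate every shift, and the LR test is admissible against that larger alternative.

## References

Alexander, J., and Hirschowitz, A., 1995. Polynomial interpolation in several variables. Journal of Algebraic Geometry 4, 201-222.

Anderson, T. W., 2003. An introduction to multivariate statistical analysis. Wiley.

Andrews, D., 1996. Admissibility of the likelihood ratio test when the parameter space is restricted under the alternative. Econometrica 64, 705-718.

Birnbaum, A., 1955. Characterizations of complete classes of tests of some multiparametric hypotheses, with applications to likelihood ratio tests. Annals of Mathematical Statistics 26, 21-36.

Blekherman, G., Sinn, R., Smith, G., and Velasco, M., 2022. Sums of squares and quadratic persistence on real projective varieties. Journal of the European Mathematical Society 24, 925-965.

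Brown, L., and Marden, J., 1989. Complete class results for hypothesis testing problems with simple null hypotheses. Annals of Statistics 17, 209-235.

Brown, L., and Marden, J., 1992. Local admissibility and local unbiasedness in hypothesis testing problems. Annals of Statistics 20, 832-852.

Browne, M., 1984. Asymptotically distribution-free methods for the analysis of covariance structures. British Journal of Mathematical and Statistical Psychology 37, 62-83.

Drton, M., Sturmfels, B., and Sullivant, S., 2007. Algebraic factor analysis: tetrads, pentads and beyond. Probability Theory and Related Fields 138, 463-493.

Eaton, M., 1970. A complete class theorem for multidimensional one-sided alternatives. Annals of Mathematical Statistics 41, 1884-1888.

Fortin, A.-P., Gagliardini, P., and Scaillet, O., 2023. Latent factor analysis in short panels. arXiv:2306.14004 (numbering as in the revised version).

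Hansen, P. R., Ploberger, W., and Tong, C., 2026. Local optimality and rigidity of Frobenius tests for dense high-dimensional covariance alternatives. arXiv:2609.27200.

John, S., 1971. Some optimal multivariate tests. Biometrika 58, 123-127.

Marden, J., 1982. Minimal complete classes of tests of hypotheses with multivariate one-sided alternatives. Annals of Statistics 10, 962-970.

Marden, J., 1983. Admissibility of invariant tests in the general multivariate analysis of variance problem. Annals of Statistics 11, 1086-1099.

Müller, U., 2011. Efficient tests under a weak convergence assumption. Econometrica 79, 395-435.

Qian, E., 2026. Testing for omitted heterogeneity. arXiv:2612.31512.

Seely, J., 1971. Quadratic subspaces and completeness. Annals of Mathematical Statistics 42, 710-721.

Stein, C., 1956. The admissibility of Hotelling's $T^2$-test. Annals of Mathematical Statistics 27, 616-623.

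## Appendix A: Proofs

### Proofs of Propositions 1–5

We use three lemmas, proved at the end of the appendix. For an event $\mathcal E$, write $\|X\|_{2j,\mathcal E}=E_0[X^{2j}\mid\mathcal E]^{1/(2j)}$.

**Lemma 1.** *(a) If $S\in\mathcal H$ and $\langle S,\delta\rangle\ge0$ on $\mathcal C$, then $S=0$. In particular, $\mathcal C$ spans $\mathcal H$.*

*(b) The cone $\mathcal M$ consists of the finite sums of operators $z\otimes z$ with $z\in\bar{\mathcal C}$. Moreover, $I\in\mathcal M^\circ$.*

*(c) Every $\Omega$ in (2) lies in $\mathcal M$. Every element of $\mathcal M^\circ$ arises with $\Sigma=I_n$ and i.i.d. $w_i$ that have finite moments of all orders and non-singular $V[vech(w_iw_i')]$.*

**Lemma 2.** *In any Euclidean space of dimension $d\ge2$, construction (5) gives a compact symmetric set $\mathcal A^*$ with $P_0(\mathcal A^*)=P_0(\mathcal A)$. There is $\gamma<1$ such that*
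$$\|\langle\theta,W\rangle\|_{2j,\mathcal A^*}\le\gamma\,\|\langle\theta,W\rangle\|_{2j,\mathcal A}\qquad\text{for all }\theta\in\Theta_b,\ j\ge1.$$

**Lemma 3.** *(a) Let $Q\ne0$ be an operator with $\langle\delta,Q\delta\rangle=0$ on $\mathcal C$. Then $Tr(QN)=0$ for all $N\in\mathcal V$, and $Tr(QN^2)\ne0$ for some $N\in\mathcal V$.*

*(b) Let $a_1,a_2$ and $b_1,b_2$ be linearly independent pairs in the kernel of $\Phi'$, supported on $\mathcal T_1$ and $\mathcal T_2$ respectively. Then $E_{ij}=(a_ib_j'+b_ja_i')/2$ lies in $\mathcal H$, and*
$$\tilde q(S)=\langle E_{11},S\rangle\langle E_{22},S\rangle-\langle E_{12},S\rangle\langle E_{21},S\rangle$$
*is a non-zero quadratic form on $\mathcal H$ that vanishes on $\mathcal C$. If $\Phi_1$ and $\Phi_2$ have rank $k$, then $q$ is a non-zero multiple of $\tilde q$. Otherwise $q=0$.*

With $\theta=\Omega^{-1}\delta$, the likelihood ratio in (4) is $\exp(\langle\theta,W\rangle-\langle\theta,\Omega\theta\rangle/2)$. Hence any bounded symmetric set $\mathcal E$ satisfies
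$$P_\delta(\mathcal E)=e^{-\langle\theta,\Omega\theta\rangle/2}\sum_{j\ge0}\frac{E_0[\langle\theta,W\rangle^{2j}1_{\mathcal E}]}{(2j)!}. \tag{A.1}$$

**Proof of Proposition 1:** Replace $W$, $\mathcal C$ and $\Omega$ by $A^{1/2}W$, $A^{1/2}\mathcal C$ and $A^{1/2}\Omega A^{1/2}$. The moment cone becomes $A^{1/2}\mathcal MA^{1/2}$, and the squared variance becomes $A^{1/2}(\Omega A\Omega)A^{1/2}$. Lemma 1 (a) and the first statement of Lemma 1 (b) are preserved. We may therefore take $A=I$. Let $\Theta=\Omega^{-1}\mathcal C$.

(i) *Sufficiency.* Suppose $\Omega^2\in\mathcal M$, so that $I=\sum_i\theta_i\otimes\theta_i$ with $\theta_i\in\bar\Theta$. Let $\psi$ have size at most $\alpha$ and power at least that of $\phi_I$ on $H_1$. The function
$$G(\theta)=E_0[(\psi-\phi_I)e^{\langle\theta,W\rangle}]$$
is smooth and non-negative on $\Theta\setminus\{0\}$, and $G(0)\le0$. Since $\Theta$ is a cone, continuity gives $G(0)=0$.

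It follows that $\langle\nabla G(0),\theta\rangle\ge0$ on $\Theta$, and so $\nabla G(0)=0$ by Lemma 1 (a). The second-order term then gives $E_0[(\psi-\phi_I)\langle\theta,W\rangle^2]\ge0$ on $\bar\Theta$. Summing over the $\theta_i$ and using $G(0)=0$, we get
$$E_0[(\psi-\phi_I)(|W|^2-\rho^2)]\ge0.$$
The integrand is non-positive, so $\psi=\phi_I$ almost everywhere.

(ii) *Necessity.* Suppose $\Omega^2\notin\mathcal M$, which requires $d\ge2$. Separate $I$ from the closed convex cone $\Omega^{-1}\mathcal M\Omega^{-1}$. This gives an operator $B_0$ with $\langle\theta,B_0\theta\rangle\ge0$ on $\Theta$ and $Tr(B_0)<0$.

A small positive multiple $B$ of $B_0-d^{-1}Tr(B_0)I$ is traceless, has $\|B\|\le1$, and satisfies $\Theta\subset\Theta_b$ for some $b\in(0,1]$. By Lemma 2 and (A.1), $P_\delta(\mathcal A^*)<P_\delta(\mathcal A)$ for every $\delta\in\mathcal C\setminus\{0\}$, with equality at $\delta=0$. ∎

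**Proof of Proposition 2:** Let $g(\lambda)=\lambda^2f(\lambda)$. By Proposition 1, admissibility means $g(\Omega)\in\mathcal M$.

(a) Here $g(\Omega)=c_0I+c_1\Omega$, which lies in $\mathcal M$ by Lemma 1.

(b) A positive affine function on $(0,\infty)$ has non-negative coefficients. Hence $g$ is not affine, and $g''(\lambda)\ne0$ for some $\lambda>0$. Take $Q$ from Condition Q and $N\in\mathcal V$ with $Tr(QN^2)\ne0$, by Lemma 3 (a). For small $t$, we have $\lambda I+tN\in\mathcal M^\circ$ and
$$Tr\big(Q\,g(\lambda I+tN)\big)=\tfrac12g''(\lambda)\,t^2\,Tr(QN^2)+O(t^3).$$
The elements of $\mathcal M^\circ$ are positive definite, because $I\in\mathcal V$. So $\Omega\mapsto Tr(Qg(\Omega))$ is real-analytic on the convex set $\mathcal M^\circ$, and it is not identically zero. Its zero set is therefore Lebesgue-null. Off that set, $g(\Omega)\notin\mathcal V$.

(c) If Condition Q fails, $\mathcal V$ contains every operator. Then $g(\lambda I)=g(\lambda)I$ is an interior point of $\mathcal M$, and the claim follows by continuity.

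(d) If $T\ge2k+4$, each of $\mathcal T_1,\mathcal T_2$ supports two independent vectors of the kernel of $\Phi'$, and Lemma 3 (b) applies.

For the second statement, map each operator $Q$ to the quartic form $x\mapsto\langle\delta(x),Q\delta(x)\rangle$ on the $m$-dimensional kernel of $\Phi'$. By (1), $\delta(Pe_t)=0$, so this quartic is singular at the $T$ points $Pe_t$. Up to a linear change of coordinates, these points are the rows of any basis matrix of that kernel. They are thus in general position for almost every $\Phi$.

By Alexander and Hirschowitz (1995), the quartic forms in $m$ variables that are singular at $T$ general points form a space of dimension $\max\{\binom{m+3}{4}-mT,0\}$, unless $(m,T)$ is $(3,5)$, $(4,9)$ or $(5,14)$. These exceptions all have $d=1$. The space contains $|\delta(x)|^2\not\equiv0$, so its dimension is $\binom{m+3}{4}-mT$. Under (6), our linear map has a non-zero kernel. ∎

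Condition Q says that a quadric survives the projection of the quadratic Veronese variety from $T$ of its points. Blekherman et al. (2022) study this phenomenon under the name of quadratic persistence.

**Proof of Proposition 3:** We have $Tr(B_1)=\tau^2-\tau\,Tr(Q\Omega^2)=0$. For $\theta=\Omega^{-1}\delta$ with $\delta\in\mathcal C$, Lemma 3 (b) gives
$$\langle\theta,B_1\theta\rangle=\frac{\tau^2}{d}|\theta|^2-\tau q(\delta)=\frac{\tau^2}{d}|\theta|^2.$$
If $\tau\ne0$, it follows that $b\in(0,1]$ and $\Omega^{-1}\mathcal C\subset\Theta_b$. Lemma 2 and (A.1) then give the size and power statements in problem (4). If $\tau=0$, the two tests coincide in (4).

We now pass to the feasible test. By (3), we can choose an orthonormal basis of $\mathcal H$ continuously in $\Phi$ near the true value. Column signs of $\Phi$ affect neither $\mathcal H$ nor $q$. In these coordinates, $Q$, $\tau$, $B$, $b$, $\rho$ and $p$ are continuous in $(\Phi,\Omega)$.

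Where $\tau\ne0$, the quantities $\ell$ and $\epsilon$ are also continuous, and $r(u)$ is jointly continuous in $(u,\Phi,\Omega)$. As $\tau\to0$, we have $\ell\to1$, so joint continuity also holds where $\tau=0$. The boundary of the limit acceptance region is Lebesgue-null. The continuous mapping theorem thus gives convergence of the rejection probabilities.

Finally, if $\Phi_1$ and $\Phi_2$ have rank $k$, Lemma 3 shows that $\tau$ is a non-zero polynomial in $\Omega\in\mathcal V$. ∎

**Proof of Proposition 4:** By (3), (7) and (9), $\det(P\odot P)$ and $\tau$ are rational functions of $\Phi$. It suffices to find one $\Phi$ of rank $k$ at which both are non-zero. The proof is in three steps.

(i) *A family of factor paths.* Write $\mathcal T_1=\{1,5,t_1,\dots,t_k\}$ and $\mathcal T_2=\{2,3,4,p_2,\dots,p_k\}$. Let $J$ be the set of the $m$ dates other than $t_1,\dots,t_k$. Put $v_1=e_1+\dots+e_5$, and $v_j=e_1+e_{p_j}$ for $j\ge2$. For $s\ne0$, let $\Phi(s)$ have columns $e_{t_j}+sv_j$. Both $\Phi_1(s)$ and $\Phi_2(s)$ have rank $k$.

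The kernel of $\Phi(s)'$ is the image of the vectors supported on $J$ under $L_s=I_T-s\sum_je_{t_j}v_j'$. For symmetric $Y$ supported on $J\times J$, the diagonal entries of $L_sYL_s'$ are $Y_{tt}$ for $t\in J$, and $s^2v_j'Yv_j$ for $t=t_j$. The residual space is therefore $L_s\mathcal H_0L_s'$, where
$$\mathcal H_0=\{Y=Y'\text{ supported on }J\times J:\ diag(Y)=0,\ \langle N_j,Y\rangle=0\text{ for }j=1,\dots,k\}$$
and $N_j$ is the off-diagonal part of $v_jv_j'$.

The $N_j$ are non-zero and have disjoint supports. Hence $\dim\mathcal H_0=m(m-1)/2-k=d$, and Assumption 1 holds. As $s\to0$, $\Pi$ converges to the orthogonal projection $\Pi_0$ on $\mathcal H_0$.

(ii) *The tetrad.* In Lemma 3 (b), take $a_1=L_se_1$, $a_2=L_se_5$, $b_1=e_2-e_3$ and $b_2=e_4-e_3$. Then $\tau$ is a non-zero multiple of
$$\tilde\tau(s)=\langle\Omega E_{11},\Omega E_{22}\rangle-\langle\Omega E_{12},\Omega E_{21}\rangle.$$

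(iii) *The limit.* Let $D_{ij}=\lim_{s\to0}\omega\odot E_{ij}$. This matrix has zero diagonal and is supported on $\{1,\dots,5\}^2$, so it is orthogonal to $N_2,\dots,N_k$. Since $|N_1|^2=20$,
$$\Omega E_{ij}\to2\Pi_0D_{ij}=2\big(D_{ij}-\langle D_{ij},N_1\rangle N_1/20\big).$$
Disjoint supports give $\langle D_{11},D_{22}\rangle=\langle D_{12},D_{21}\rangle=0$. Moreover,
$$\langle D_{11},N_1\rangle=\langle D_{22},N_1\rangle=\omega(1)-\omega(2),\qquad \langle D_{12},N_1\rangle=\langle D_{21},N_1\rangle=\omega(3)-\omega(2).$$
Therefore
$$\lim_{s\to0}\tilde\tau(s)=-\tfrac15\big[(\omega(1)-\omega(2))^2-(\omega(2)-\omega(3))^2\big].$$
By (10), $\tau\ne0$ for small $s\ne0$. ∎

**Proof of Proposition 5:** By Lemma 1 (b), $z\otimes z\in\mathcal M$ if, and only if, $z\in\mathcal K$.

(a) If $\mathcal K=\mathcal H$, then $\mathcal M$ contains every positive semi-definite operator, including $\Omega^2$.

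Conversely, take a unit vector $z\notin\mathcal K$. If Condition Q holds, Proposition 2 (b) applies. If it fails, $I$ is an interior point of $\mathcal M$ in the space of all operators. Then $\{t\ge0:I+t\,z\otimes z\in\mathcal M\}=[0,t^*]$ with $0<t^*<\infty$. For $t$ slightly below $t^*$, the operator $\Omega=I+t\,z\otimes z$ lies in $\mathcal M^\circ$, while $\Omega^2=I+(2t+t^2)z\otimes z$ lies outside $\mathcal M$. Lemma 1 (c) supplies the error law.

(b) Since $d\le m(m-1)/2$, the condition $d>m$ implies $d\ge3$. The proof is in five steps.

(i) *Some singular $\Omega_0\in\mathcal M$ has $\Omega_0^2\notin\mathcal M$.* Suppose not. Take unit vectors $z_1,z_2\in\mathcal K$ with $\langle z_1,z_2\rangle>0$. All repeated squares of the singular operator $z_1\otimes z_1+z_2\otimes z_2$ then lie in $\mathcal M$. After normalization, they converge to the projection on $z_1+z_2$. Hence $z_1+z_2\in\mathcal K$. By repeated bisection and closedness, $\mathcal K$ contains all positive combinations of $z_1$ and $z_2$.

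Choose an open ball $O\subset\mathbb R^T$ such that the elements of $\delta(O)$ have pairwise positive scalar products. By induction, $\mathcal K$ contains the convex cone generated by $\delta(O)$. By (1), $\delta(O)$ spans $\mathcal H$, so $\mathcal K$ has interior points.

On the other hand, the $d$ coordinates of $\delta(x)$ are polynomials in $m<d$ variables, and so satisfy a non-trivial polynomial identity. Thus $\mathcal K$ is Lebesgue-null, a contradiction.

(ii) *The error law.* Let $\mathcal U$ be the range of $\Omega_0$. We have $2\le\dim\mathcal U<d$, since a rank-one operator is proportional to its square. For small $s>0$, take $\Omega=\Omega_0+s^2I\in\mathcal M^\circ$, with an error law from Lemma 1 (c).

Decompose $\delta=u+v$ and $W=U+sV$ along $\mathcal U\oplus\mathcal U^\perp$. Under the null hypothesis, $U\sim N(0,\Omega_0+s^2I)$ in $\mathcal U$ and $V\sim N(0,I)$ in $\mathcal U^\perp$ are independent. We have
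$$\langle\theta,W\rangle=X+Y,\qquad X=\langle\theta_1,U\rangle,\qquad Y=\langle\theta_2,V\rangle,$$
where $\theta_1=(\Omega_0+s^2I)^{-1}u$ and $\theta_2=v/s$.

Separation gives $B_0$ with $\langle z,B_0z\rangle\ge0$ on $\bar{\mathcal C}$ and $Tr(B_0\Omega_0^2)<0$. Remove the trace from $\Omega_0B_0\Omega_0$ on $\mathcal U$ and rescale. This gives a traceless $B$ on $\mathcal U$ with $\|B\|\le1$, and $b\in(0,1]$, such that $\langle\vartheta,B\vartheta\rangle\ge2b|\vartheta|^2$ whenever $\vartheta\in\mathcal U$ and $\Omega_0\vartheta\in\bar{\mathcal C}$.

There is a constant $K$ such that, for small $s$ and all $\delta\in\mathcal C$,
$$\theta_1\in\Theta_b\qquad\text{or}\qquad|\theta_1|\le K|v|=Ks|\theta_2|. \tag{A.2}$$
Indeed, otherwise there are $s_l\to0$ and unit vectors $\delta_l\in\mathcal C$ with $\theta_{1,l}\notin\Theta_b$ and $|v_l|<|\theta_{1,l}|/l$. The $\theta_{1,l}$ are bounded, so along a subsequence $\delta_l\to z\in\bar{\mathcal C}\cap\mathcal U$ with $|z|=1$. Then $\theta_{1,l}\to\Omega_0^{-1}z$, which is an interior point of $\Theta_b$. This is a contradiction.

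(iii) *The test.* Let $\mathcal A_0\subset\mathcal U$ be the centred ball with $N(0,\Omega_0)$-probability $1-\alpha$, and let $\mathcal A^*$ be its deformation from Lemma 2. The new test accepts on
$$\mathcal N=\{U\in\lambda\mathcal A^*,\ |V|\le R\},$$
where $R$ is large and $\lambda$ is set to give size $\alpha$. We have $\lambda\to1$ as $R\to\infty$ and $s\to0$.

The LR test accepts on $\mathcal A=\{|U|^2+s^2|V|^2\le\rho_s^2\}$, where $\rho_s$ tends to the radius of $\mathcal A_0$. This region contains
$$\mathcal L=\{|U|^2\le\rho_s^2-s,\ |V|^2\le1/s\},$$
and $P_0(\mathcal L)\to1-\alpha$.

(iv) *Comparison of moments.* Consider conditional $L^{2j}$ norms of linear forms in $U$, given a fixed bounded set. Dilating the set by a factor tending to one, and changing the variance from $\Omega_0$ to $\Omega_0+s^2I$, multiplies these norms by $1+o(1)$, uniformly in $j$ and in the linear form. This follows from a change of variables, since the ratio of densities tends to one uniformly on the set.

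By Lemma 2, we can thus fix $R$ and $\gamma_1<1$ such that, for small $s$,
$$\|X\|_{2j,\mathcal N}\le\gamma_1\|X\|_{2j,\mathcal L}\qquad\text{for all }\theta_1\in\Theta_b,\ j\ge1.$$

Next, $|V|$ is independent of $V/|V|$. For small $s$, the ratio $\|Y\|_{2j,\mathcal N}/\|Y\|_{2j,\mathcal L}$ is therefore at most the ratio of the $L^{2j}$ norms of $|V|$ given $|V|\le R$ and given $|V|\le2R$. The latter ratio is below one for each $j$ and tends to $1/2$. After increasing $\gamma_1<1$, we have $\|Y\|_{2j,\mathcal N}\le\gamma_1\|Y\|_{2j,\mathcal L}$ for all $\theta_2$ and $j\ge1$.

Given either $\mathcal N$ or $\mathcal L$, the variables $X$ and $Y$ are independent and symmetric. In the first case of (A.2), the binomial formula gives
$$\|X+Y\|_{2j,\mathcal N}\le\gamma_1\|X+Y\|_{2j,\mathcal L}.$$
In the second case, $U$ is bounded on $\mathcal N$, so $\|X\|_{2j,\mathcal N}=O(s)|\theta_2|$. Also, for small $s$,
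$$|\theta_2|/2\le\|Y\|_{2,\mathcal L}\le\|Y\|_{2j,\mathcal L}\le\|X+Y\|_{2j,\mathcal L}.$$
Minkowski's inequality then gives the same bound with $\gamma_1+O(s)$ in place of $\gamma_1$.

Fix $\gamma_2\in(\gamma_1,1)$. For small $s$, all $\delta\in\mathcal C\setminus\{0\}$ and all $j\ge1$,
$$E_0[\langle\theta,W\rangle^{2j}1_{\mathcal N}]\le\frac{(1-\alpha)\gamma_2^{2j}}{P_0(\mathcal L)}E_0[\langle\theta,W\rangle^{2j}1_{\mathcal L}]<E_0[\langle\theta,W\rangle^{2j}1_{\mathcal A}].$$
By (A.1), the new test is strictly more powerful throughout $H_1$.

(v) *The gain.* Since $\mathcal C$ spans $\mathcal H$, it contains some $\delta_0=u_0+v_0$ with $v_0\ne0$. Take $\delta=\sqrt s\,\delta_0$ and let $s\to0$. Then $W\Rightarrow N(0,\Omega_0)$, so the LR power tends to $\alpha$. The mean of $V$ is $v_0/\sqrt s$, so the power of the new test tends to one. ∎

### Proofs of Lemmas 1–3

**Proof of Lemma 1:** (a) By (1), $S$ is positive semi-definite. Its diagonal is zero, so $S=0$.

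(b) The operators $z\otimes z$ with $z\in\bar{\mathcal C}$ and $|z|=1$ form a compact set and have trace one. The convex cone they generate is therefore closed, and so it equals $\mathcal M$.

For $\xi\sim N(0,I_T)$ and $S\in\mathcal H$, we have $E(\xi'S\xi)^2=2|S|^2$. Hence $2I=E[\delta(\xi)\otimes\delta(\xi)]\in\mathcal M$. Since $\xi$ has full support, a linear functional that is non-negative on $\mathcal M$ and zero at $I$ vanishes on all of $\mathcal M$. Thus $I\in\mathcal M^\circ$.

(c) The first statement follows from (2) and (b). For the second, consider the laws of $w$ with zero mean, identity variance, finite moments of all orders, and an $N(0,I_T)$ mixture component of positive weight. The last property makes $V[vech(ww')]$ non-singular. The corresponding operators $E[\delta(w)\otimes\delta(w)]$ form a convex subset of $\mathcal M$. A convex set has the same relative interior as its closure, so it suffices to show that this subset is dense in $\mathcal M$.

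The operators $E[\delta(x)\otimes\delta(x)]$, with $x$ symmetric and finitely supported, are dense in $\mathcal M$. Fix such an $x$. Let $y$ be uniform on $\{\pm\sqrt T e_t\}$, and for small $\pi>0$ let
$$\Lambda_\pi=\Big(\frac{(1-\pi)I_T-\sqrt\pi\,E[xx']}{1-2\pi}\Big)^{1/2}.$$
Let $w$ equal $\pi^{-1/4}x$, $\xi$ or $\Lambda_\pi y$, with probabilities $\pi$, $\pi$ and $1-2\pi$. This law has the required properties. As $\pi\to0$, we have $\Lambda_\pi\to I_T$. Since $\delta(e_t)=0$, it follows that $E[\delta(w)\otimes\delta(w)]\to E[\delta(x)\otimes\delta(x)]$. ∎

**Proof of Lemma 2:** Write $h(u)=\langle u,Bu\rangle$. Since $|h|\le1$ and $r_+-\rho\ge\rho-r_-$, equation (5) has a unique solution in $[r_-,r_+]$, which is continuous and even in $u$. Since $\int h\,du=Tr(B)/d=0$, we have $P_0(\mathcal A^*)=P_0(\mathcal A)$. Fix a unit vector $\theta\in\Theta_b$. The rest of the proof is in four steps.

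(i) If $h(u)\le b/2$, then
$$b/2\le h(\theta)-h(u)=\langle\theta-u,B(\theta+u)\rangle\le2(1-\langle\theta,u\rangle^2)^{1/2}.$$
Hence $\langle\theta,u\rangle^2\le\zeta:=1-b^2/16$. Note that $\ell\zeta\le\eta$.

(ii) We have $\int\langle\theta,u\rangle^{2j}du=\nu_j$. Rotation invariance around $\theta$ gives
$$\int\langle\theta,u\rangle^{2j}\,u\otimes u\,du=\nu_{j+1}\,\theta\otimes\theta+\frac{\nu_j-\nu_{j+1}}{d-1}(I-\theta\otimes\theta).$$
Since $Tr(B)=0$, it follows that
$$\int h(u)\langle\theta,u\rangle^{2j}du=\frac{2j\,\nu_j}{2j+d}\,h(\theta)\ge\frac{2jb\,\nu_j}{2j+d}.$$

(iii) For $j\ge1$, let
$$\Delta_j=E_0[\langle\theta,W\rangle^{2j}(1_{\mathcal A}-1_{\mathcal A^*})]=\int\langle\theta,u\rangle^{2j}\int_{r(u)}^\rho s^{2j}p(s,u)\,ds\,du.$$
By (5), the inner integral is at least $\epsilon h(u)r_-^{2j}$ where $h(u)\ge0$, and at least $\epsilon h(u)r_+^{2j}$ where $h(u)<0$. Since $(r_+/r_-)^2=\ell$, steps (i) and (ii) give
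$$\Delta_j\ge\epsilon r_-^{2j}\Big[\frac{2jb\,\nu_j}{2j+d}-(\ell^j-1)\zeta^j\Big].$$
By the definition of $\ell$,
$$(\ell^j-1)\zeta^j\le j(\ell-1)\eta^j\le\frac{jb\,\nu_j}{2j+d}.$$
Thus $\Delta_j>0$ for every $j\ge1$.

(iv) On the compact set $\{h\ge b/2\}$, $r(u)$ is bounded by a constant below $\rho$. Elsewhere, $r(u)^2\langle\theta,u\rangle^2\le\rho^2\ell\zeta\le\rho^2\eta$. Hence $|\langle\theta,W\rangle|\le\rho'<\rho$ on $\mathcal A^*$, with $\rho'$ independent of $\theta$.

The null density is bounded below on $\mathcal A$, so $\|\langle\theta,W\rangle\|_{2j,\mathcal A}\to\rho$ uniformly over unit vectors $\theta$. The claim therefore holds for all large $j$. For the finitely many other $j$, it follows from step (iii) and the compactness of $\{\theta\in\Theta_b:|\theta|=1\}$. ∎

**Proof of Lemma 3:** (a) The first statement follows from $Tr(Q\,\delta\otimes\delta)=\langle\delta,Q\delta\rangle$. The second implies that $\mathcal V$ is not a quadratic subspace in the sense of Seely (1971). To prove it, suppose $Tr(QN^2)=0$ on $\mathcal V$. Taking $N=\delta(x)\otimes\delta(x)+\delta(y)\otimes\delta(y)$ gives
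$$\langle\delta(x),\delta(y)\rangle\,\langle\delta(x),Q\delta(y)\rangle=0\qquad\text{for all }x,y\in\mathbb R^T.$$
Both factors are polynomials, and the first is not identically zero. So the second vanishes identically. Since $\mathcal C$ spans $\mathcal H$, we get $Q=0$, a contradiction.

(b) The $E_{ij}$ annihilate $\Phi$, and they have zero diagonal because $\mathcal T_1$ and $\mathcal T_2$ are disjoint. They are linearly independent, so $\tilde q\ne0$ on $\mathcal H$. By (1), $\langle E_{ij},\delta(x)\rangle=(a_i'x)(b_j'x)$. This $2\times2$ array has rank at most one, so $\tilde q(\delta(x))=0$.

If $\Phi_1$ or $\Phi_2$ has rank below $k$, the matrix in (7) is singular and $q=0$. Otherwise, view $a=[a_1:a_2]$ and $b=[b_1:b_2]$ as $(k+2)\times2$ matrices, and choose $M_1,M_2$ with $M_i'\Phi_i=I_k$. Multiply the first block row in (7) by the invertible matrix $[a:M_1]'$, and the first block column by $[b:M_2]$. The result is
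$$\begin{pmatrix}a'S_{12}b&*&0\\ *&*&I_k\\ 0&I_k&0\end{pmatrix},$$
whose determinant is $\pm\det(a'S_{12}b)=\pm\tilde q(S)$. ∎
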